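# A short proof of log-linear convergence and divergence for the scale-invariant (1+1)-ES under multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jebalia, Auger and Hansen proved that the scale-invariant (1+1)-ES, on a spherical function with lower bounded multiplicative noise, converges log-linearly when the infimum of the noise is positive and diverges log-linearly when it is negative. We give a short proof of their theorem in which the only limit theorem is the strong law of large numbers for i.i.d. random variables. The proof follows the iterations at which the offspring wins by a fixed margin whatever the noise of its parent. These iterations erase the memory of the algorithm, so a rate exists. They also improve the fitness by a factor of two, which determines the sign of the rate. We obtain the limit almost surely rather than in probability, together with an explicit bound.

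**Keywords:** Noisy optimization, Evolution Strategies, Convergence rates, Law of large numbers, Renovating events.

## 1 Introduction

Objective function values that come from measurements or simulations are usually noisy. In the *multiplicative* model, an evaluation at $x$ returns $f(x)\xi$, with a fresh random factor $\xi$. Evolution Strategies (ESs) are often applied to such problems. The simplest one, the (1+1)-ES, perturbs a single parent by a Gaussian vector and keeps the offspring if its observed value is below the value stored for the parent. It is *scale-invariant* when its step-size is a fixed multiple of the distance $d_n$ to the optimum. Its behavior is *log-linear* when $\frac1n\ln d_n$ tends to a non-zero constant.

Without noise, log-linear behavior of scale-invariant ESs follows from laws of large numbers for independent or orthogonal variables [1, 2]. With noise, successive steps depend on each other through the stored value of the parent. Arnold and Beyer [3] studied this effect in the limit of large dimension. In finite dimension, Jebalia and Auger [4] showed that the lower bound of the noise decides between convergence and divergence. Jebalia, Auger and Hansen then proved that the behavior is log-linear in both cases and identified the rate [5, Theorem 6]. Their proof combines Borel-Cantelli arguments, a comparison in distribution with an auxiliary process, and the theory of Harris recurrent Markov chains [6]. Later work treats resampling under faster decaying noise [7] and step-size adaptation without noise [8, 9]. We know of no proof of the theorem other than the original one.

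This paper gives a simpler proof, built on a single event that we call a *reset*. Several ingredients are borrowed. The reset is the event behind the minorization in [5, Proposition 2], with a margin added. The use of isotropy and of the monotonicity of the fitness also comes from [4, 5]. Building a stationary sequence from events that erase the past is the method of renovating events [10], closely related to coupling from the past [11, 12]. Approximating a stationary sequence by functions of finitely many independent variables is a standard device. Our contribution is to apply these ideas directly to the trajectory of the algorithm, and to obtain convergence, divergence and both strict signs of the rate from one pathwise inequality. No result of the cited works is assumed.

Section 2 gives the model and Section 3 introduces resets. Section 4 treats convergence and divergence. Section 5 treats the rate and contains the main theorem. Section 6 compares the two proofs. All proofs are in the appendix.

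### Preliminary notations

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, $d\ge1$, and $\mathrm e_1=(1,0,\dots,0)$. The vector $\mathcal N$ is standard Gaussian in $\mathbb R^d$. We abbreviate "almost surely" as a.s. By *the strong law* we mean Kolmogorov's theorem that the averages of i.i.d. integrable real random variables converge a.s. to their mean.

## 2 Mathematical model for the noisy sphere and for the algorithm

### 2.1 The fitness function

Let $\alpha>0$ and let $g:\mathbb R\to\mathbb R$ be strictly increasing. The noisy sphere is

$$\mathcal F(x)=g(\|x\|^\alpha\xi). \tag{1}$$

The noise $\xi$ has a density with support $I=\,]m,M[$, where

$$-\infty<m<M\le+\infty,\qquad m\neq0 .$$

These are the hypotheses of [5, Section 5]. No moment of $\xi$ is assumed finite.

### 2.2 The (1+1)-ES minimizing Eq. 1

The state of the algorithm consists of the parent $X_n$ and the noise $O_n$ drawn when this parent was evaluated. We assume $X_0\ne0$ and $O_0\in I$ a.s. (in [5], $O_0$ is a copy of $\xi$). Let $(\mathcal N_n)_{n\ge0}$ and $(\xi_n)_{n\ge0}$ be i.i.d. copies of $\mathcal N$ and $\xi$, the two sequences and $(X_0,O_0)$ being independent. Fix $\sigma>0$. The offspring is $\tilde X_n=X_n+\sigma\|X_n\|\mathcal N_n$. Comparisons do not depend on $g$, so

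$$(X_{n+1},O_{n+1})=\begin{cases}(\tilde X_n,\xi_n)&\text{if }\|\tilde X_n\|^\alpha\xi_n<\|X_n\|^\alpha O_n,\\ (X_n,O_n)&\text{otherwise.}\end{cases} \tag{2}$$

Set $Y_n=\|\tilde X_n\|/\|X_n\|$ and $W_n=(Y_n,\xi_n)$; Lemma 1 will justify the division. For $z\in I$ and $w=(y,u)\in\,]0,\infty[\,\times I$, define

$$\big(\varphi(z,w),\,h(z,w)\big)=\begin{cases}(u,\ \ln y)&\text{if }y^\alpha u<z,\\ (z,\ 0)&\text{otherwise.}\end{cases}$$

Eq. 2 then gives

$$O_{n+1}=\varphi(O_n,W_n),\qquad \ln\|X_{n+1}\|-\ln\|X_n\|=h(O_n,W_n). \tag{3}$$

Finally, take $\mathcal N$ independent of $\xi$, and put $Y=\|\mathrm e_1+\sigma\mathcal N\|$ and $W=(Y,\xi)$. The transition kernel on $I$ given by

$$Q(z,A)=P\big(\varphi(z,W)\in A\big)$$

is that of the Markov chain $(Z_n)_n$ in [5, Eq. 11].

## 3 Motivation: offspring that win against every parent

The stored noise always exceeds $m$. An offspring with $Y_n^\alpha\xi_n<m$ is therefore accepted whatever happened before. We ask for slightly more. Let

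$$c=\tfrac12\ \text{ if } m>0,\qquad c=2\ \text{ if } m<0,$$

so that $cm<m$ in both cases. Call $n$ a **reset** if $Y_n^\alpha\xi_n<cm$. At a reset,

$$\varphi(z,W_n)=\xi_n\quad\text{for every }z\in I. \tag{4}$$

The following lemma contains all that we need about the Gaussian distribution.

**Lemma 1.** *Almost surely $X_n\ne0$ for all $n$, and $(W_n)_{n\ge0}$ is an i.i.d. sequence with the law of $W$. Moreover, $E|\ln Y|<\infty$ and $p:=P(Y^\alpha\xi<cm)>0$.*

Let $K_n$ be the number of resets in $\{0,\dots,n-1\}$ and let $T\ge0$ be the first reset. By Lemma 1 and the strong law,

$$K_n/n\to p\quad\text{and}\quad T<\infty\qquad\text{a.s.} \tag{5}$$

## 4 Almost sure convergence and divergence

The quantity $\|X_n\|^\alpha O_n$ never increases. A reset at least halves it if $m>0$. If $m<0$, the first reset makes it negative and each later reset at least doubles its absolute value. One inequality covers both cases.

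**Proposition 1 (Progress at resets).** *Almost surely, for all $n>T$,*

$$m\|X_n\|^\alpha\le c^{K_n}\,m\|X_T\|^\alpha. \tag{6}$$

*That is, $\|X_n\|\le2^{-K_n/\alpha}\|X_T\|$ if $m>0$, and $\|X_n\|\ge2^{K_n/\alpha}\|X_T\|$ if $m<0$.*

By Eq. 5, the algorithm converges or diverges at least geometrically fast. It remains to show that it has an exact rate.

## 5 Log-linear behavior

### 5.1 Stability

Enlarging the probability space if necessary, extend $W_n=(Y_n,\xi_n)$ to an i.i.d. sequence indexed by $\mathbb Z$, and define resets at negative times by the same condition. Since $p>0$, a.s. every $n\in\mathbb Z$ has a last reset $r(n)<n$. Define $S_n\in I$ by running the noise recursion from that reset: start from the value $\xi_{r(n)}$ and apply in order the maps $\varphi(\cdot,W_k)$ for $r(n)<k<n$.

Thus $S_n$ is a measurable function of $(W_{n-1},W_{n-2},\dots)$, the same function for every $n$. In particular, $S_n$ is independent of $W_n$, and its law $\mu$ does not depend on $n$.

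**Proposition 2 (Loss of memory).** *Almost surely, $O_n=S_n$ for all $n>T$. The law $\mu$ is the unique invariant probability measure of $Q$.*

### 5.2 The rate

After the first reset, the increments of $\ln\|X_n\|$ are therefore the terms of the stationary sequence $h(S_n,W_n)$. Averaging them gives the main result.

**Theorem 1.** *The (1+1)-ES of Eq. 2 satisfies $\|X_n\|\to0$ a.s. if $m>0$, and $\|X_n\|\to\infty$ a.s. if $-\infty<m<0$. In both cases $Q$ has a unique invariant probability measure $\mu$, the quantity*

$$\gamma:=\int E\Big(\ln\big\|\mathrm e_1+\sigma\mathcal N\,1_{\{\|\mathrm e_1+\sigma\mathcal N\|^\alpha\xi\le z\}}\big\|\Big)\,d\mu(z) \tag{7}$$

*is well defined and finite, and*

$$\frac1n\ln\|X_n\|\to\gamma \tag{8}$$

*almost surely, hence in probability. Moreover,*

$$\gamma\le-\frac{p\ln2}{\alpha}<0\ \text{ if }m>0,\qquad \gamma\ge\frac{p\ln2}{\alpha}>0\ \text{ if }m<0. \tag{9}$$

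This contains all of [5, Theorem 6], where Eq. 8 is obtained in probability and the sign of $\gamma$ is given without a numerical bound.

## 6 Discussion

The proof of the theorem in [5] passes through eleven lemmas, two propositions, two corollaries, separate theorems for convergence and divergence, and two theorems quoted from [6]. The present proof is shorter for four reasons.

1. **There is no second copy of the algorithm.** The pairs $W_n$ produced by the algorithm are already i.i.d. The rotated process and the characteristic function computations of [5, Lemma 3] are not needed. This is also why Eq. 8 holds almost surely.

2. **One inequality replaces four arguments.** Eq. 6 does the work of the two Borel-Cantelli proofs [5, Theorems 1 and 2] and of the two sign computations [5, Lemma 11]. Those computations cancel stationary expectations of $\ln|O_n|$, which must then be finite. We never take the logarithm of the noise.

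3. **No stability theory is used.** Eq. 4 yields the invariant measure and its uniqueness directly, and reduces the averaging to the i.i.d. case. Neither Harris recurrence nor an ergodic theorem is invoked.

4. **Integrability is a volume estimate.** A bounded density suffices in every dimension, in place of the spherical coordinates and the separate case $d=1$ of [5, Lemma 10].

As in [5], the result is limited to spherical functions, an idealized step-size rule and lower bounded noise. In particular, it says nothing about Gaussian noise. The following observation, which is not used in the proof of Theorem 1, shows that the lower bound cannot simply be omitted.

**Remark 1.** *If $\xi$ is standard Cauchy, so that $m=-\infty$, then $Q$ has no invariant probability measure and Eq. 7 is undefined.*

## Appendix

### Proof of Lemma 1 (stated in Section 3)

The vector $\mathrm e_1+\sigma\mathcal N$ has a bounded density, so $P(Y\le s)\le Cs^d$ for some constant $C$ and all $s\ge0$. Hence $Y>0$ a.s. and

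$$E\ln^-Y=\int_0^\infty P(Y<e^{-t})\,dt\le C/d .$$

Since also $\ln^+Y\le\sigma\|\mathcal N\|$, we get $E|\ln Y|<\infty$.

With positive probability, $\xi$ has the sign of $m$. For any such value of $\xi$, the inequality $y^\alpha\xi<cm$ holds for all small $y>0$ if $m>0$, and for all large $y$ if $m<0$. The variable $Y$ is independent of $\xi$, and it gives positive probability to every nonempty open interval of $]0,\infty[$ because the Gaussian density is everywhere positive. So $p>0$.

Let $\mathcal G_n$ be the $\sigma$-algebra generated by $X_0$, $O_0$ and $(\mathcal N_k,\xi_k)_{0\le k<n}$. Suppose that $X_n\ne0$ a.s., as is true for $n=0$. Then $Y_n=\|v+\sigma\mathcal N_n\|$, where $v=X_n/\|X_n\|$ is a $\mathcal G_n$-measurable unit vector, and $(\mathcal N_n,\xi_n)$ is independent of $\mathcal G_n$. By rotation invariance of $\mathcal N_n$, the conditional law of $W_n$ given $\mathcal G_n$ is the law of $W$. In particular $Y_n>0$ a.s., so $X_{n+1}\neq0$ a.s. and the induction continues. As $W_0,\dots,W_{n-1}$ are $\mathcal G_n$-measurable, the sequence is i.i.d. $\square$

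### Proof of Proposition 1 (stated in Section 4)

Put $U_n=\|X_n\|^\alpha O_n$. Then $m\|X_n\|^\alpha\le U_n$, and Eq. 2 gives

$$U_{n+1}=\min\big(U_n,\ \|X_n\|^\alpha Y_n^\alpha\xi_n\big).$$

So $U_{n+1}\le U_n$ for every $n$, and at a reset

$$U_{n+1}\le c\,m\|X_n\|^\alpha\le c\,U_n .$$

In particular $U_{T+1}\le c\,m\|X_T\|^\alpha$. Since $K_{T+1}=1$ and $c>0$, induction gives $U_n\le c^{K_n}m\|X_T\|^\alpha$ for all $n>T$, and Eq. 6 follows. Dividing by $m$, which reverses the inequality when $m<0$, gives the last assertion. $\square$

### Proof of Proposition 2 (stated in Section 5.1)

We have $S_{n+1}=\varphi(S_n,W_n)$. Indeed, if $n$ is a reset, both sides equal $\xi_n$, and otherwise $r(n+1)=r(n)$. Since $S_0$ is independent of $W_0$ and both $S_0$ and $S_1$ have law $\mu$, this law is invariant for $Q$.

Let $(z_n)_{n\ge0}$ be any sequence in $I$ with $z_{n+1}=\varphi(z_n,W_n)$. By Eq. 4, $z_{T+1}=\xi_T=S_{T+1}$, and so $z_n=S_n$ for all $n>T$. This applies to $z_n=O_n$ by Eq. 3.

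It also applies when $z_0$ is drawn from an invariant probability measure $\nu$, independently of $(W_n)_n$. Then every $z_n$ has law $\nu$, and $|\nu(A)-\mu(A)|\le P(T\ge n)\to0$ for every Borel set $A$. Thus $\nu=\mu$. $\square$

### Proof of Theorem 1 (stated in Section 5.2)

Convergence and divergence follow from Proposition 1 and Eq. 5. Existence and uniqueness of $\mu$ are given by Proposition 2.

*Step 1: the constant.* The random variable inside the expectation in Eq. 7 is $1_{\{Y^\alpha\xi\le z\}}\ln Y$. It is dominated by $|\ln Y|$, so $\gamma$ is well defined and finite. For each $z$ it equals $h(z,W)$ a.s., because $\xi$ has a density and is independent of $Y>0$. Put $D_n=h(S_n,W_n)$. As $S_n$ has law $\mu$ and is independent of $W_n$, we have $ED_n=\gamma$.

*Step 2: averaging.* Fix an integer $L\ge1$. Let $B_n$ be the indicator that none of $n-L,\dots,n-1$ is a reset, and put

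$$D_n'=(1-B_n)D_n,\qquad R_n=B_n|\ln Y_n| .$$

Then $|D_n-D_n'|\le R_n$ and $ER_n=(1-p)^LE|\ln Y|$.

When $B_n=0$, the value $S_n$ is computed from $W_{n-L},\dots,W_{n-1}$ alone. So $D_n'$ and $R_n$ are integrable functions of $(W_{n-L},\dots,W_n)$, the same functions for every $n$. Each of the two sequences is therefore i.i.d. along every residue class modulo $L+1$. By the strong law on these $L+1$ classes, their averages converge a.s. to $ED_0'$ and $ER_0$. Hence, a.s.,

$$\limsup_n\Big|\frac1n\sum_{k=0}^{n-1}D_k-\gamma\Big|\le ER_0+|ED_0'-\gamma|\le2(1-p)^LE|\ln Y| .$$

Letting $L\to\infty$ shows that the averages of $(D_n)_n$ converge a.s. to $\gamma$.

*Step 3: conclusion.* By Eq. 3 and Proposition 2, a.s. for all $n>T$,

$$\ln\|X_n\|=\ln\|X_{T+1}\|+\sum_{k=T+1}^{n-1}D_k .$$

Since $T$ is finite, Step 2 gives Eq. 8. Finally, take logarithms in the two bounds on $\|X_n\|$ in Proposition 1 and divide by $n$. Since $K_n/n\to p$, this gives Eq. 9. $\square$

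### Proof of Remark 1 (stated in Section 6)

Suppose that $\nu$ is an invariant probability measure. Take $Z$ with law $\nu$, independent of $W$, and put $Z'=\varphi(Z,W)$. As $Z$ and $Z'$ have the same law,

$$P(Z\ge z,\ Z'<z)=P(Z<z,\ Z'\ge z).$$

For $z<0$, the event on the left contains $\{Z\ge z,\ Y\ge1,\ \xi<z\}$. The event on the right requires an acceptance, so it is contained in $\{Z<z,\ Y^\alpha\xi<z\}$. Therefore

$$P(Z\ge z)\,P(Y\ge1)\,P(\xi<z)\le P(Z<z)\,P(Y^\alpha\xi<z).$$

For Cauchy noise, $\pi P(\xi<z)=\arctan(1/|z|)$ and

$$\pi P(Y^\alpha\xi<z)=E\arctan(Y^\alpha/|z|)\le E(Y^\alpha)/|z|,$$

with $E(Y^\alpha)<\infty$. Multiplying the previous inequality by $\pi|z|$ and letting $z\to-\infty$ gives $P(Y\ge1)\le0$, which is false. $\square$
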